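# Characterizing Tractable Exact Inference in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of exact inference in a Bayesian network is exponential in the treewidth, and this dependence is essentially unavoidable. In a structural causal model the endogenous variables are functions of their parents, and inference can be much faster. The standard guarantee is stated in terms of causal treewidth. It has been open whether this parameter is necessary, and which graphs admit tractable inference.

We answer both questions with lower bounds that hold for every graph. Let $w$ be the closure width, a variant of treewidth that charges a bag only for the variables needed to determine it. For $d$-valued variables, the worst-case size of a probabilistic circuit is $d^w$ up to logarithmic factors. Under the exponential time hypothesis, no algorithm has exponent $o(w/\log w)$, and a class of graphs of bounded in-degree admits polynomial-time inference exactly when $w$ is bounded. Causal treewidth can grow polynomially in the number of variables while $w=2$.

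## 1. Introduction

Deterministic relationships are common in probabilistic models. They describe logical gates, physical laws and steps of programs. A variable that is computed from other variables adds edges to the graph of a model without adding randomness, so the graph may suggest that inference is harder than it is.

We consider exact inference in graphical models where a given set of variables is known to be functional. The main example is a structural causal model, in which every variable except the roots is functional (Pearl, 2009). Without functional variables the situation is well understood. The jointree algorithm is exponential in the treewidth (Lauritzen and Spiegelhalter, 1988), and under standard hypotheses large treewidth makes inference hard (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010). Darwiche (2020, 2021) showed that functional variables allow one to replicate mechanisms and then remove variables from the jointree, even when the mechanisms are unknown. The resulting parameter, causal treewidth, can be bounded when treewidth is not (Chen and Darwiche, 2022), and it also bounds the cost of counterfactual queries (Han et al., 2023). These results are upper bounds. They leave open whether a graph of large causal treewidth is actually hard.

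A characterization is useful for two reasons. It tells us when a better method can be obtained from the graph alone, and when we must use the values of the parameters. It also determines how large a tractable model, such as a sum-product network, has to be in order to represent a causal model.

Section 2 defines causal models, closure width and probabilistic circuits. In Section 3 we show that closure width is the exact exponent of circuit size. Under the exponential time hypothesis, it is also the exponent of running time up to a logarithmic factor. Section 4 gives a decomposition algorithm and compares closure width with causal treewidth. Section 5 contains examples, including those that separate the two parameters. The proofs of the theorems are in the appendices.

The graph of Figure 1 illustrates the problem. It consists of $h\ge2$ stages. Stage $i$ is an $h\times h$ grid of functional variables, which receives a new root $U_i$ and, if $i>1$, the output $O_{i-1}$ of the previous stage.

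```
            U_i
             |
             v
O_{i-1} ---> o --> o --> o
             |     |     |
             v     v     v
             o --> o --> o
             |     |     |
             v     v     v
             o --> o --> O_i
```
*Figure 1: One stage of the introductory example for $h=3$.*

If each variable has $d$ values, enumerating the roots takes $d^h$ steps, and a jointree takes $d^{\Omega(h)}$. In Section 5 we show that the causal treewidth is $\Omega(h/\log h)$. However, each stage is determined by two variables, and the correct exponent is 2. The same grid has exponent at least $h$ if every row and column receives a root of its own. Our results show that counting the variables that determine a bag accounts for all the savings in the exponent of circuit size, on every graph.

Closure width is essentially the closure tree-width that Adler (2008) introduced for database queries with functional dependencies, and the idea of the upper bound is hers. Abo Khamis et al. (2017) give more general upper bounds. Our contributions are the lower bounds and the comparison with causal treewidth.

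The closest circuit lower bounds are of two kinds. Komarath et al. (2022) and Fan et al. (2024) obtain sharp exponents by reading tree decompositions from parse trees, and the latter allow degree constraints. Their circuits have a free input for every tuple of every relation, whereas a probabilistic circuit only has to represent one fixed distribution. Berkholz and Vinall-Smeeth (2025) treat one fixed instance by using random relations without large bicliques. They obtain an exponent proportional to treewidth, and a recent preprint (arXiv:2612.46474) gives finer bounds for several classes of circuits. In that setting the relations need not be functions. We combine the two techniques.

For running time we follow the embedding method of Marx (2010). His embeddings let every vertex choose values freely, which a functional vertex cannot do. Clique embeddings that respect functional dependencies are used in arXiv:2612.07381 for lower bounds and linear-time dichotomies. We are not aware of an earlier characterization of polynomial-time inference with functional variables.

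## 2. Causal Models and Circuits

We write $\mathrm{pa}(v)$ for the parents of a vertex and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family. Logarithms are in base 2.

**Definition 1 (Causal graph)** *A causal graph $G$ is a directed acyclic graph whose vertex set $V$ is divided into stochastic and functional vertices, such that every root is stochastic. A $d$-model on $G$ gives each vertex $v$ a variable $X_v$ with $d$ values and a conditional probability table $\theta_v$. The table of a functional vertex has entries in $\{0,1\}$ and is called a mechanism. The distribution of the model is $P(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{pa}(v)})$.*

Throughout, $S$ is the set of stochastic vertices, $n=|V|$, and $r$ is the largest size of a family. The moral graph $M$ joins two vertices when they belong to a common family. A Bayesian network has $S=V$, and in a structural causal model $S$ is the set of roots. Smaller domains are obtained by giving some values probability zero.

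*Inference* is the problem of computing $P(e)$ for an assignment $e$ to some of the variables. This includes interventional probabilities, since an intervention produces another $d$-model on the same graph. Algorithms access the tables by look-ups. A look-up returns one entry, or the value of a mechanism at one argument.

**Definition 2 (Closure and rank)** *The closure $\mathrm{cl}(C)$ of $C\subseteq V$ is the smallest superset of $C$ that contains every functional vertex all of whose parents it contains. The rank of $B\subseteq V$ is*
$$\rho(B)=\min\{|C| : B\subseteq \mathrm{cl}(C)\}.$$

The closure consists of the variables that are functionally determined by $C$ (Geiger et al., 1990). A *supply path* of $v$ is a directed path to $v$ whose first vertex is stochastic and whose other vertices are functional. A stochastic vertex is its own only supply path. By induction along a topological ordering, $v\in\mathrm{cl}(C)$ if and only if every supply path of $v$ meets $C$. By Menger's theorem, $\rho(B)$ is therefore the largest number of vertex-disjoint supply paths that end in $B$. The rank and a minimizing set $C$ can be computed in polynomial time.

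A tree decomposition of $M$ is a tree whose nodes $t$ carry bags $B_t\subseteq V$. Every edge of $M$ lies in a bag, and the nodes containing any given vertex form a nonempty subtree. It follows that every family lies in a bag. By contracting edges of the tree we may assume that no bag contains another, and then there are at most $n$ nodes.

**Definition 3 (Closure width)** *The rank of a tree decomposition is $\max_t\rho(B_t)$. The closure width $w=w(G)$ is the smallest rank of a tree decomposition of $M$.*

For a Bayesian network, $w$ is the treewidth plus one. In Figure 1 we can use one bag per stage, consisting of $U_i$, $O_{i-1}$ and the grid. These bags have rank at most 2. The vertices $U_2$ and $O_1$ lie in a common family and have disjoint supply paths, so $w=2$.

**Definition 4 (Probabilistic circuit)** *A probabilistic circuit is an acyclic circuit of product gates and positively weighted sum gates, whose inputs $\lambda_{v,a}$ are indicators of the events $X_v=a$. The scope of a gate is the set of vertices whose indicators occur at or below it. The children of a product gate have disjoint scopes, the children of a sum gate have equal scopes, and the output has scope $V$. The size of the circuit is its number of wires. It represents a distribution $Q$ if it computes*
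$$\sum_x Q(x)\prod_{v\in V}\lambda_{v,x_v}. \tag{1}$$

This class includes the arithmetic circuits compiled from jointrees (Darwiche, 2003) and smooth decomposable sum-product networks (Poon and Domingos, 2011). We obtain $Q(e)$ by setting the indicators that contradict $e$ to zero and the others to one. We do not require circuits to be deterministic or to follow a fixed ordering of the variables.

## 3. Complexity of Inference

Our first result determines the exponent of circuit size without any complexity assumption. The proof is in Appendix B.

**Theorem 5 (Circuit size)** *Let $G$ be a causal graph of closure width $w$.*

1. *Given a tree decomposition of rank $b$, every $d$-model on $G$ can be compiled into a probabilistic circuit of size at most $3nd^b$, using $d^b(n\log d)^{O(1)}$ look-ups and operations. In particular, size $3nd^w$ suffices.*
2. *For every $d\ge 4n^22^n$ there is a $d$-model $P$ on $G$ with the following property. For every distribution $Q$, every probabilistic circuit that represents $Q$ has size at least*
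$$2^{-\mathrm{KL}(Q\|P)}\left(\frac{d}{8r\log d}\right)^{w}.$$

Taking $Q=P$, we see that the worst-case size is $d^{w-o(1)}$ for every fixed graph. The same exponent is needed for a variational approximation with bounded divergence.

The hard model has two parts. Linear mechanisms give every set $B$ as much entropy as its rank allows, and one additional bit per variable makes each family hard to separate. We then show that every parse tree of a circuit defines a tree decomposition, whose bags consist of variables that are almost fixed at a gate. One of these bags has rank at least $w$, so the corresponding wire accounts for very little probability.

Next we consider arbitrary algorithms. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{cN})$. The following result is proved in Appendix D.

**Theorem 6 (Running time)** *Assume ETH. There are constants $\alpha>0$ and $w_0$ such that the following holds for every causal graph $G$ with $w\ge w_0$. No algorithm decides whether $P(e)>0$, given $d$, a $d$-model on $G$ and evidence $e$, in time $O(d^{\alpha w/\log w})$. This holds even when the table entries are rational numbers with $O(\log d)$ bits.*

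The algorithm and the implied constant may depend on $G$, so preprocessing the graph does not help. The theorem also excludes approximating $P(e)$ within any multiplicative factor in this time.

**Corollary 7 (Dichotomy)** *Assume ETH, and let $\mathcal G$ be any class of causal graphs of bounded in-degree. Inference for models on $\mathcal G$ with explicit rational tables takes polynomial time if and only if $\mathcal G$ has bounded closure width.*

Indeed, if $w$ is bounded, Theorem 9 below finds a decomposition of bounded rank in polynomial time, and Theorem 5 applies. Conversely, a polynomial-time algorithm solves the instances of Theorem 6 on each fixed $G\in\mathcal G$ in time $O(d^c)$, where $c$ does not depend on $G$. Hence $w/\log w$ is bounded on the graphs of $\mathcal G$ with $w\ge w_0$.

## 4. Decomposition Algorithms

In this section we present an algorithm that finds either a decomposition of small rank or an obstruction to one. The obstruction is the starting point of the proof of Theorem 6. We say that a set *separates* $A$ from $B$ if it meets every path of $M$ from $A$ to $B$, possibly at an endpoint.

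**Definition 8 (Linked set)** *A set $K$ of $2k$ vertices is $k$-linked if, for every partition of $K$ into halves $A$ and $B$ of size $k$, there is no set $C$ with $|C|<k$ such that $\mathrm{cl}(C)$ separates $A$ from $B$.*

Algorithm 1 adapts the separator recursion of Robertson and Seymour (1995). We write $\partial R$ for the vertices outside $R$ that have a neighbor in $R$ in the moral graph. If $n\le 3k$, we return the single bag $V$. Otherwise we call DECOMPOSE$(V,\emptyset)$.

**Algorithm 1** Decomposition of $R\cup\partial R$, given a set $K$ with $|K|\le 2k$ and $\partial R\subseteq\mathrm{cl}(K)$.

```
 1: function DECOMPOSE(R, K)
 2:    add arbitrary vertices to K until |K| = 2k
 3:    if K is k-linked then halt and output K
 4:    find halves A, B of K and C with |C| < k
          such that cl(C) separates A from B
 5:    choose x in R
 6:    create a node with the bag β = ∂R ∪ (R ∩ cl(C)) ∪ {x}
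 7:    for each component R' of M[R \ β] do
 8:       let W be the component of M − cl(C) that contains R'
 9:       let A' be one of A, B such that K ∩ W ⊆ A'
10:       attach DECOMPOSE(R', A' ∪ C ∪ {x}) as a child of the node
11:    return the node
```

On lines 3 and 4 we try all partitions of $K$. For each partition, the existence of $C$ is a maximum flow problem in a directed graph with two copies of each functional vertex. Line 10 discards half of $K$ and adds at most $k$ vertices, so the size of $K$ stays bounded. The next theorem is proved in Appendix C.

**Theorem 9** *In time $4^kn^{O(1)}$, Algorithm 1 returns either a tree decomposition of rank at most $3k$ or a $k$-linked set. If a $k$-linked set exists, then $w\ge 2k/3$. Hence a decomposition of rank at most $9w/2+3$ can be found in time $8^wn^{O(1)}$.*

We now turn to causal treewidth. It is defined by applying thinning rules to a jointree with replicated mechanisms. The following description is more convenient, and Appendix F shows that it gives the same widths.

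**Definition 10 (Thinned decomposition)** *A thinned decomposition of $G$ is a tree with bags $B_t\subseteq V$ such that*

1. *every family lies in a bag;*
2. *for stochastic $v$, the nodes whose bags contain $v$ form a subtree;*
3. *for functional $v$, every connected component of the nodes whose bags contain $v$ includes a node whose bag contains $\mathrm{fa}(v)$.*

Let $\kappa(G)$ be the smallest possible size of the largest bag. Thus $\kappa(G)-1$ is the causal treewidth when replication is unlimited. The published definition also requires the size of the tree to be polynomial in $n$, since the tree has to be traversed (Chen and Darwiche, 2022; Han et al., 2023).

**Theorem 11 (Thinning)** *Every causal graph satisfies*
$$\max(w,r)\le\kappa(G)\le w+\max(w,r)\le 2\max(w,r).$$

With unlimited replication, causal treewidth therefore identifies the tractable classes of Corollary 7. In Section 5 we show that the factor two is asymptotically sharp, and that no such bound holds for trees of polynomial size.

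A feature of thinning is that it yields one circuit for all mechanisms, which is useful when they are to be learned. Bounded closure width is enough for this as well.

**Proposition 12 (Unknown mechanisms)** *For every $G$ and $d$ there is a subtraction-free arithmetic circuit of size $n^{O(1)}d^{2\max(w,r)+1}$, with the indicators and table entries as inputs, that computes (1) with $Q=P$ for every $d$-model on $G$.*

Both results are proved in Appendix E.

## 5. Examples

We begin with an example where unlimited replication does not attain the optimal exponent. Let $U_1,\dots,U_p$ be roots, let each of the functional vertices $A_1,\dots,A_p$ have all the roots as parents, and let the functional vertex $O$ have the parents $A_1,\dots,A_p$. The roots lie in a common family and determine every variable, so $w=p$. Also $r=p+1$.

In any thinned decomposition, the nodes that contain all the roots form a subtree $T'$. Let $t$ be a node that contains $\mathrm{fa}(O)$. Each $A_i$ occurs along a path from $t$ to a node that contains $\mathrm{fa}(A_i)$, and that node belongs to $T'$. Hence the node of $T'$ nearest to $t$ contains every $A_i$ and every $U_i$, and $\kappa\ge 2p$. Every thinned jointree has a cluster with at least $d^{2p}$ states, whereas Theorem 5 gives circuits of size $O(pd^p)$.

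We continue with the graph of Figure 1. A directed grid has the vertices $(i,j)$ for $1\le i,j\le h$, with edges from $(i,j)$ to $(i+1,j)$ and $(i,j+1)$. The following halving argument is in the spirit of the pebble game of Dymond and Tompa (1985).

**Proposition 13** *Suppose that $G$ contains an $h\times h$ directed grid of functional vertices. If a thinned decomposition of $G$ has $N$ nodes and bags of size at most $k$, then $2k(1+\log N)\ge h$.*

**Proof** Suppose not. Let $J=\lfloor\log N\rfloor+1$, so that $2kJ<h$. We choose nodes $t_1,\dots,t_J$ of the tree $T$ in turn. Let $W_j$ be the union of the bags of $t_1,\dots,t_j$. Since $2|W_j|<h$, there is an index $i$ such that both row $i$ and column $i$ avoid $W_j$. Let $i_j$ be the largest such index. We maintain a component $T_j$ of $T-\{t_1,\dots,t_j\}$ that has at most $N/2^j$ nodes and contains $(i_j,i_j)$ in one of its bags. Initially $T_0=T$.

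If a functional vertex $v\notin W_j$ occurs in $T_j$, then so do its parents. The reason is that the component of condition 3 of Definition 10 contains none of $t_1,\dots,t_j$, and so stays inside $T_j$.

Choose $t_{j+1}\in T_j$ so that every component of $T_j-t_{j+1}$ has at most half of the nodes of $T_j$. We have $i_{j+1}\le i_j$. Consider the directed path from $(i_{j+1},i_{j+1})$ along its column to $(i_j,i_{j+1})$, and then along row $i_j$ to $(i_j,i_j)$. It avoids $W_j$. Following it backwards, we find that $(i_{j+1},i_{j+1})$ occurs in $T_j$. This vertex is not in the bag of $t_{j+1}$, so it occurs in a component of $T_j-t_{j+1}$, which we take as $T_{j+1}$. Finally $T_J$ is nonempty and has at most $N/2^J<1$ nodes, a contradiction. ∎

In Figure 1 we have $n=h(h^2+1)$, $r=3$ and $w=2$. Theorem 11 gives $\kappa\le5$, but bags of bounded size require $2^{\Omega(h)}$ nodes. For trees of polynomial size, the causal treewidth is $\Omega(n^{1/3}/\log n)$. Inference nevertheless takes polynomial time, and Proposition 12 gives a circuit of polynomial size for unknown mechanisms. Thus bounded causal treewidth, as it is usually defined, is not necessary for tractability.

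Next, take a single grid and give each row and each column its own root, which is a parent of its first vertex. The unions of one row and one column are connected and intersect pairwise. By the Helly property of subtrees, every tree decomposition has a bag that meets all of them. This bag meets every row or every column, and so it has $h$ disjoint supply paths. Hence $h\le w\le 2h$, and the lower bounds of Section 3 apply although only $2h$ of the $h^2+2h$ variables are stochastic.

Finally, suppose that every functional vertex has a root parent with no other children. Then any set of functional vertices has disjoint supply paths, and so does any set of stochastic vertices. Hence $\rho(B)\ge|B|/2$ for all $B$. In such models, functional dependencies can reduce the worst-case exponent of circuit size by at most a factor of two.

## 6. Discussion

We have shown that closure width governs exact inference with functional variables. It is the exponent of probabilistic circuit size for every graph, and under ETH it characterizes the tractable classes of bounded in-degree. Replicating mechanisms comes within a factor of two of $\max(w,r)$, but it may need superpolynomially many replicas to do so.

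Our lower bounds let the number of values $d$ grow. They do not determine the complexity for binary variables, where a vertex can no longer carry several independent signals. They are also worst-case statements, and a particular model or query may be much easier.

Theorem 6 leaves a logarithmic gap in the exponent. The same gap is open without functional variables (Marx, 2010). Theorem 5 has no such gap, but its proof depends on the support of the distribution. It would be interesting to know whether the exponent remains $w$ for approximation in total variation, or for circuits with negative weights.

## Appendix A. Linear Mechanisms

Let $q$ be a prime. In a *linear model*, the variables $Y_s$ for $s\in S$ are independent and uniform on $\mathbb F_q$, and
$$Y_v=\sum_{u\in\mathrm{pa}(v)}a_{uv}Y_u$$
for functional $v$. Every $Y_v$ is then a linear form in $Y_S$. The next lemma is the classical representability of gammoids (Mason, 1972).

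**Lemma 14** *If $q>n^22^n$, the coefficients can be chosen so that, for every $B\subseteq V$, the forms $Y_v$ with $v\in B$ span a space of dimension $\rho(B)$. In particular, $B$ contains $\rho(B)$ vertices whose variables are independent and uniform.*

**Proof** If $B\subseteq\mathrm{cl}(C)$, then $Y_B$ is a linear function of $Y_C$. Hence the dimension is at most $\rho(B)$.

Take $\rho(B)$ disjoint supply paths that end in $B$. Consider the minor of the map $Y_S\mapsto Y_B$ indexed by their first and last vertices. It is a polynomial of degree at most $n^2$ in the coefficients. It is nonzero, since it equals $\pm1$ when the coefficients are one on the paths and zero elsewhere. The product of these minors over all $B$ is a nonzero polynomial of degree less than $q$, so it is nonzero at some point over $\mathbb F_q$. ∎

**Lemma 15** *There is a tree decomposition of $M$ with at most $n$ nodes whose bags have the form $\mathrm{cl}(C_t)$ with $|C_t|\le w$.*

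**Proof** Fix the model of Lemma 14 and a decomposition of rank $w$ with at most $n$ nodes. Let $B_t^*$ be the set of all $v$ such that $Y_v$ is a function of $Y_{B_t}$, or equivalently lies in its span. Then $\rho(B_t^*)=\rho(B_t)$. Choose $C_t$ of this size with $B_t^*\subseteq\mathrm{cl}(C_t)$. The forms of $\mathrm{cl}(C_t)$ span a space of dimension at most $|C_t|$ that contains the span of $Y_{B_t}$. The two spaces are therefore equal, and $B_t^*=\mathrm{cl}(C_t)$.

It remains to show that the nodes with $v\in B_t^*$ are connected. Let $v\in B_t^*$ and $v\in B_s$, and let $t'$ lie on the path from $t$ to $s$. If $v\notin B_{t'}$, then $v\notin B_t$, and $B_{t'}$ separates $v$ from $B_t\setminus B_{t'}$ in $M$. The distribution factorizes over cliques of $M$, so separation implies conditional independence (Lauritzen, 1996, Proposition 3.8). In terms of entropy,
$$H(Y_v\mid Y_{B_{t'}})=H(Y_v\mid Y_{B_{t'}\cup B_t})=0.$$
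Hence $v\in B_{t'}^*$ in either case. ∎

## Appendix B. Proof of Theorem 5

**Proof** (i) Assume that no bag contains another. Root the tree, and assign each vertex to one node whose bag contains its family. For each $t$, choose $C_t$ with $|C_t|\le b$ and $B_t\subseteq\mathrm{cl}(C_t)$. Extend each assignment of $C_t$ to $\mathrm{cl}(C_t)$ by evaluating mechanisms, restrict it to $B_t$, and remove repetitions. This gives a list $L_t$ of at most $d^b$ assignments, which includes every assignment of $B_t$ with positive probability.

For an assignment $z$ of the intersection of $B_t$ with the parent bag, define
$$m_t(z)=\sum_{\substack{x\in L_t\\ x\text{ extends }z}}\ \prod_{v\text{ assigned to }t}\theta_v(x_v\mid x_{\mathrm{pa}(v)})\lambda_{v,x_v}\prod_{s\text{ child of }t}m_s(x_{B_s\cap B_t}). \tag{2}$$
At the root, $z$ is empty. Expanding the root gives the sum of $P(x)\prod_v\lambda_{v,x_v}$ over all $x$ whose restrictions belong to the lists. These include the support of $P$, so we obtain (1).

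Delete the terms that are identically zero. Each remaining term is a product gate, and its table entries form the weight of its wire. The scope of $m_t(z)$ is the set of vertices assigned in the subtree of $t$. This set is nonempty, because a leaf bag has a vertex that occurs in no other bag. Each $x\in L_t$ contributes one wire, plus one for each vertex assigned to $t$ and one for each child of $t$. The size is therefore at most $3nd^b$. The gates can be matched by sorting the lists, which gives the stated time.

(ii) By Bertrand's postulate there is a prime $q$ with $d/4<q\le d/2$. Let $m=\lceil r\log q\rceil+2$, and note that $m\le 2r\log d$.

*The model.* For each $v$ we choose a function $\varphi_v:\mathbb F_q^{\mathrm{fa}(v)}\to\{0,1\}$ with the following property.

> (∗) Let $\mathrm{fa}(v)$ be partitioned into nonempty sets $J\ni v$ and $J'$. If $A\subseteq\mathbb F_q^J$ and $A'\subseteq\mathbb F_q^{J'}$ both have at least $m$ elements, then $\varphi_v(a,\cdot)$ is nonconstant on $A'$ for some $a\in A$.

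It suffices to consider sets of size exactly $m$. There are at most $2^rq^{rm}$ choices of $J$, $A$ and $A'$. A uniformly random function fails for a given choice with probability $2^{-m(m-1)}$. Since $m(m-1)\ge rm\log q+m$ and $m>r$, a suitable function exists.

Let $Y$ follow the linear model of Lemma 14, and set $X_v=(Y_v,Z_v)$ with $Z_v=\varphi_v(Y_{\mathrm{fa}(v)})$. Each variable has $2q\le d$ values, and $X_v$ is a function of its parents when $v$ is functional. This defines $P$.

Consider a circuit that represents $Q$. We may assume that the divergence is finite, so that $\mathrm{supp}\,Q\subseteq\mathrm{supp}\,P$. By Jensen's inequality,
$$P(\mathrm{supp}\,Q)\ge 2^{-\mathrm{KL}(Q\|P)}. \tag{3}$$

*Pinned variables.* A parse tree is obtained by starting from the output and keeping one child of each sum gate and all children of each product gate. It has exactly one leaf for each vertex, and so defines an assignment. These assignments form the support of $Q$. If two parse trees contain a gate $g$, exchanging their subtrees at $g$ again gives parse trees.

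Let $\mathrm{Val}(g,v)$ be the set of values of $Y_v$ in all parse trees that contain $g$. We say that $v$ is *pinned* at $g$ if $|\mathrm{Val}(g,v)|<m$. Fix a parse tree $\tau$. Let $\ell_v$ be its leaf for $v$, and let $T_v$ be the set of its gates at which $v$ is pinned.

*Claim 1. The set $T_v$ is a subtree of $\tau$ that contains $\ell_v$.*

The set $\mathrm{Val}(\ell_v,v)$ is a singleton, so it is enough to show that $\mathrm{Val}(\cdot,v)$ can only shrink as we move towards $\ell_v$. Let $g'$ be a child of $g$ in $\tau$.

If $v$ is in the scope of $g'$, then $g'$ is nearer to $\ell_v$. Any subtree at $g'$ can be inserted into $\tau$, and the result contains $g$. Hence $\mathrm{Val}(g',v)\subseteq\mathrm{Val}(g,v)$.

Otherwise $g$ is nearer to $\ell_v$. Let $\sigma$ be a parse tree that contains $g$. If $g$ is a product gate, then $\sigma$ contains $g'$. If $g$ is a sum gate, then $v$ is outside its scope, and replacing the subtree of $\sigma$ at $g$ by that of $\tau$ introduces $g'$ without changing $Y_v$. Hence $\mathrm{Val}(g,v)\subseteq\mathrm{Val}(g',v)$.

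*Claim 2. If $uu'$ is an edge of $M$ and exactly one of $u,u'$ is in the scope of $g$, then $u$ or $u'$ is pinned at $g$.*

Let $u,u'\in\mathrm{fa}(v)$. The scope of $g$ and its complement divide this family into nonempty sets $J\ni v$ and $J'$. Let $A$ and $A'$ be the sets of values of $Y_J$ and $Y_{J'}$ in parse trees that contain $g$. For $a\in A$, fix such a parse tree with $Y_J=a$. By exchanging subtrees at $g$, we can combine its side containing $v$ with any $a'\in A'$. The value of $Z_v$ does not change, and the assignment stays in the support of $P$. Thus $\varphi_v(a,\cdot)$ is constant on $A'$ for every $a\in A$. By (∗), $|A|<m$ or $|A'|<m$. Hence all of $J$ or all of $J'$ is pinned, and the claim follows.

*A tree decomposition.* For a gate $g$ of $\tau$, let $\beta(g)$ consist of the vertices that are pinned at $g$ or at a child of $g$ in $\tau$. By Claim 1, the gates whose bags contain a given vertex form a nonempty subtree.

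Let $uu'$ be an edge of $M$, and let $g_0$ be the lowest common ancestor of $\ell_u$ and $\ell_{u'}$. On the path between these leaves, $T_u$ is an initial segment and $T_{u'}$ is a final segment. By Claim 2 they cover the path, except possibly for $g_0$. If the segments overlap or are adjacent, some bag contains both $u$ and $u'$. Otherwise they end at two children of $g_0$, and $\beta(g_0)$ contains both.

We have obtained a tree decomposition of $M$. Hence $\rho(\beta(g))\ge w$ for some gate $g$ of $\tau$. If the circuit is a single input, then $n=1$ and $Q$ is a point mass; we count the output as its one wire, and the bound holds. Otherwise we may assume that $g$ is not a leaf, since the bag of a leaf is contained in that of its parent.

*Counting.* Let $f$ be a wire of $\tau$ from $g$ to a child. The wire $f$ determines the children of $g$ in every parse tree that uses $f$, so it determines $\beta(g)$. We call a wire *heavy* if the bag that it determines has rank at least $w$. We have shown that every parse tree uses a heavy wire.

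The bag of a heavy wire $f$ contains $w$ vertices whose variables $Y_v$ are independent and uniform under $P$, by Lemma 14. Each of these variables takes fewer than $m$ values over the parse trees that use $f$. The assignments of these parse trees therefore have total $P$-probability at most $(m/q)^w$. The number of heavy wires is thus at least $P(\mathrm{supp}\,Q)(q/m)^w$. The theorem follows from (3) and $q/m\ge d/(8r\log d)$. ∎

## Appendix C. Proof of Theorem 9

A *channel* is a set $U\subseteq V$ that is connected in $M$ and in which every functional vertex has a parent in $U$. The union of two intersecting channels is a channel. The next lemma uses a doubled graph, as in the proof of trek separation by Sullivant et al. (2010).

**Lemma 16** *Let $A$ and $B$ be disjoint sets of size $k$. In polynomial time we can find one of the following:*

1. *a set $C$ with $|C|<k$ such that $\mathrm{cl}(C)$ separates $A$ from $B$;*
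2. *a bijection between $A$ and $B$ and a channel containing each matched pair, such that every vertex lies in at most two of these $k$ channels.*

**Proof** Define a directed graph $D$ with vertices $v^+$ and $v^-$ for each $v\in V$, where $v^+=v^-$ if $v$ is stochastic. For each edge $u\to v$ of $G$ with $v$ functional, add the arcs $u^+\to v^+$ and $v^-\to u^-$. For each edge $uv$ of $M$, add $u^+\to v^-$ and $v^+\to u^-$. By Menger's theorem, we find either $k$ disjoint paths from $A^-$ to $B^+$, or fewer than $k$ vertices that meet all such paths.

In the first case, project the paths to $V$. Each projection is connected in $M$. If $v$ is functional, then $v^+$ is not the first vertex of a path and can only be entered from a copy of a parent. Likewise, $v^-$ is not the last vertex and can only be left to a copy of a parent. The projections are therefore channels, and outcome 2 holds.

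In the second case, let $C$ be the projection of the cut. Suppose that a path $v_0,\dots,v_l$ of $M$ from $A$ to $B$ avoids $\mathrm{cl}(C)$. Each $v_i$ has a supply path that avoids $C$. Following it backwards and then forwards gives a walk from $v_i^-$ to $v_i^+$ in $D$. Joining these walks by the arcs $v_i^+\to v_{i+1}^-$ gives a walk from $A^-$ to $B^+$ that avoids the cut, a contradiction. ∎

The two outcomes are not exclusive, because a vertex of $V$ has two copies in $D$. To implement lines 3 and 4, we need to know that the flow computation finds a cut whenever outcome 1 is possible.

**Lemma 17** *If $\mathrm{cl}(C)$ separates $A$ from $B$, then $D$ has a set of at most $|C|$ vertices that meets every path from $A^-$ to $B^+$.*

**Proof** We may assume that no $c\in C$ belongs to $\mathrm{cl}(C\setminus\{c\})$, since removing such a vertex does not change the closure. Let $L$ be the union of the components of $M-\mathrm{cl}(C)$ that meet $A$, and let $L'$ be the union of the other components. Thus $A\cap L'=\emptyset$ and $B\cap L=\emptyset$.

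A functional vertex $c\in C$ has a supply path that avoids $C\setminus\{c\}$, so it has a parent outside $\mathrm{cl}(C)$. Its parents are pairwise adjacent in $M$. Those outside $\mathrm{cl}(C)$ therefore lie all in $L$ or all in $L'$. We delete $c^+$ from $D$ in the first case and $c^-$ in the second. We also delete every stochastic vertex of $C$.

Suppose that a path from $A^-$ to $B^+$ survives. For each vertex $v^+$ on it, follow the path backwards to the nearest stochastic vertex. For each $v^-$, follow it forwards. In both cases we obtain a supply path of $v$, and its first vertex is outside $\mathrm{cl}(C)$.

Consider such a supply path for $v^+$ that starts in $L$. If it met $\mathrm{cl}(C)$, its first vertex there would be a functional $c\in C$ with a parent in $L$, and $c^+$ has been deleted. Hence it stays in $L$, and $v\in L$. In the same way, if the supply path for $v^-$ starts in $L'$, then $v\in L'$.

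It follows that the first stochastic vertex of the surviving path is in $L$ and the last is in $L'$. Take two consecutive stochastic vertices $s\in L$ and $s'\in L'$ on it. Between them, the path follows a supply path from $s$ to some $u^+$, crosses an arc $u^+\to v^-$ with $uv$ an edge of $M$, and follows a supply path backwards from $v^-$ to $s'$. Then $u\in L$ and $v\in L'$, although no edge of $M$ joins these sets. ∎

**Proof of Theorem 9** By Lemmas 16 and 17, lines 3 and 4 take at most $4^k$ flow computations. Different calls choose different vertices $x$, so there are at most $n$ calls.

We check that each recursive call satisfies the assumption of the algorithm. Clearly $|A'\cup C\cup\{x\}|\le2k$. The half $A'$ exists because $W$ cannot meet both $A$ and $B$. Let $v\in\partial R'$, so that $v\in\beta$. If $v=x$ or $v\in\mathrm{cl}(C)$, then $v\in\mathrm{cl}(A'\cup C\cup\{x\})$. Otherwise $v\in\partial R\subseteq\mathrm{cl}(K)$, and $v\in W$ because it has a neighbor in $R'$. A supply path of $v$ that avoids $C$ also avoids $\mathrm{cl}(C)$, because its initial segments are supply paths. It therefore lies in $W$. It meets $K$, and so it meets $A'$. Hence $v\in\mathrm{cl}(A'\cup C)$, as required.

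By induction on $|R|$, each call returns a tree decomposition of $M[R\cup\partial R]$ whose root bag contains $\partial R$. Indeed, the sets $R'$ are disjoint and nonadjacent, and $(R'\cup\partial R')\cap\beta=\partial R'$. Finally, $\beta\subseteq\mathrm{cl}(K\cup C\cup\{x\})$, so $\rho(\beta)\le3k$.

Now let $K$ be $k$-linked, and take a decomposition of rank $w$. By the standard centroid property of tree decompositions, it has a bag $\beta$ such that each component of $M-\beta$ contains at most $k$ vertices of $K$. Divide $K$ into classes according to these components, with each vertex of $K\cap\beta$ in a class of its own. Some union of classes has size between $2k/3$ and $4k/3$: take a class of size at least $2k/3$ if there is one, and otherwise add classes until this size is reached.

Moving at most $k/3$ vertices turns this union and its complement into halves. Let $C$ consist of the moved vertices and at most $w$ vertices whose closure contains $\beta$. Then $\mathrm{cl}(C)$ separates the halves, so $k\le w+k/3$. The last statement follows by trying $k=1,2,\dots$, since the algorithm returns a decomposition at the latest when $k=\lfloor3w/2\rfloor+1$. ∎

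## Appendix D. Proof of Theorem 6

A *routing* of a set $K$ assigns to each pair $(a,b)\in K^2$ a channel that contains $a$ and $b$. Its *load* at $v$ is the fraction of pairs whose channel contains $v$. The next proof uses the region growing method of Leighton and Rao (1999).

**Lemma 18** *If $K$ is $k$-linked, there is a distribution over routings, with rational probabilities, whose expected load at every vertex is at most $\gamma=30\log(2k)/k$.*

**Proof** Outcome 2 of Lemma 16 holds for every partition of $K$ into halves. In particular, $K$ lies in one component of $M$. Otherwise some component would contain between 1 and $k$ vertices of $K$, and we could place them all in the same half. A component of $M$ is a channel, so routings exist.

By the minimax theorem for finite games with rational payoffs, it suffices to prove the following. For every probability vector $\ell$ on $V$, there is a routing whose channels have average weight $\ell(U)$ at most $\gamma$.

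For distinct $a,b\in K$, let $\delta(a,b)$ be the least weight of a channel that contains both, and let $\delta(a,a)=0$. This is a pseudometric. Let $f:K\to\mathbb R$ be 1-Lipschitz with median $\mu$. Apply Lemma 16 to the half $A$ where $f$ is largest and the remaining half $B$. The channels $U_1,\dots,U_k$ give
$$\sum_{a\in K}|f(a)-\mu|=\sum_{a\in A}f(a)-\sum_{b\in B}f(b)\le\sum_{i=1}^k\ell(U_i)\le2. \tag{4}$$

Let $\varepsilon=7/k$. We form clusters as follows. Choose a remaining point of $K$, and let $B_j$ be the set of remaining points within distance $j\varepsilon$ of it. Take the least $j\ge0$ with $|B_{j+1}|\le2|B_j|$, which satisfies $j\le\log(2k)$. Make $B_j$ a cluster, remove $B_{j+1}$, and repeat. The clusters contain at least $k$ points in total and have diameter at most $2\varepsilon\log(2k)$. Points in different clusters are more than $\varepsilon$ apart.

Some cluster has at least $k/3$ points. Otherwise the clusters could be grouped into two sets $Z$ and $Z'$ with at least $k/3$ points each. The function $\delta(\cdot,Z)$ would vanish on $Z$ and exceed $\varepsilon$ on $Z'$, making the left side of (4) at least $\varepsilon k/3>2$.

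Let $Z$ be such a cluster and let $f=\delta(\cdot,Z)$. Since $f$ vanishes on $Z$, (4) gives $\mu\le6/k$, and then $\sum_af(a)\le2+2k\mu\le14$. By the triangle inequality, the average of $\delta$ over $K^2$ is at most $14/k+14\log(2k)/k$. The channels of the diagonal pairs add at most $1/(2k)$ to the average weight. The total is at most $\gamma$. ∎

**Proof of Theorem 6** ETH implies that, for some $\eta>0$, 3-colorability of graphs with $N$ vertices and maximum degree four cannot be decided in time $O(2^{\eta N})$ (Impagliazzo et al., 2001; Cygan et al., 2017). Let $\alpha=\eta/3000$, and choose $w_0\ge7$ so that $\alpha w/\log w\ge1$ for all $w\ge w_0$.

Fix $G$ with $w\ge w_0$ and let $k=\lceil w/3\rceil-1$. Since $3k<w$, Theorem 9 gives a $k$-linked set $K$. Since $w/6\le k\le w/2$, Lemma 18 holds with $\gamma\le180(\log w)/w$. The set $K$ and the distribution over routings depend only on $G$. Let $H$ be an instance of the coloring problem without isolated vertices. It has at most $2N$ edges.

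*Embedding.* Map each vertex $i$ of $H$ to an independent uniform element $\pi(i)$ of $K$. For each edge $ij$ with $i<j$, draw an independent routing and let $U_{ij}$ be its channel for $(\pi(i),\pi(j))$. Let $L_v$ be the number of edges whose channel contains $v$. Then $\mathbb EL_v\le2\gamma N$. The channels of disjoint edges are independent and each edge meets at most six others, so
$$\mathbb E\sum_{v\in V}(L_v-\mathbb EL_v)^2\le14nN.$$
When expanded, this sum has polynomially many terms. Each depends on at most six random choices from sets of constant size. The method of conditional expectations therefore finds, in deterministic polynomial time, choices with $L_v\le2\gamma N+\sqrt{14nN}$ for all $v$.

Let $U_i$ be the union of the channels of the edges at $i$. They all contain $\pi(i)$, so $U_i$ is a channel. The sets $U_i$ and $U_j$ intersect for each edge $ij$, and each $v$ lies in at most $2L_v$ of the sets $U_i$.

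*The model.* Vertex $v$ holds a color for each $i$ with $v\in U_i$. A stochastic vertex draws its colors independently and uniformly. A functional vertex copies its color for $i$ from a fixed parent in $U_i$. In addition, $v$ holds a flag, which equals one exactly when the following conditions hold:

1. The flags of all parents of $v$ equal one.
2. For each $i$, all members of $\mathrm{fa}(v)\cap U_i$ hold the same color for $i$.
3. For each edge $ij$ with $v\in U_i\cap U_j$, the colors that $v$ holds for $i$ and $j$ differ.

The variable $X_v$ consists of the colors and the flag, except that a sink retains only its flag. For functional $v$, this is a function of the parents. The evidence $e$ states that every sink has flag one, which is equivalent to all flags being one.

Suppose that all flags are one. Each $U_i$ is connected in $M$ and each edge of $M$ lies in a family, so all of $U_i$ holds the same color for $i$. These colors form a proper coloring by condition 3. Conversely, given a proper coloring, all stochastic vertices draw its colors with positive probability, and then all flags are one. Hence $P(e)>0$ if and only if $H$ is 3-colorable.

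*Running time.* We can take $d=2\cdot3^{2\max_vL_v}$. For large $N$ this gives
$$\log d\le7\gamma N\le1260\,N(\log w)/w.$$
The table entries have $O(\log d)$ bits. We do not write out the tables. Each look-up is answered in time $dN^{O(1)}$ by enumerating the colors drawn at the vertex. An algorithm with running time $O(d^{\alpha w/\log w})$ would therefore decide 3-colorability in time
$$d^{2\alpha w/\log w}N^{O(1)}\le2^{2520\alpha N}N^{O(1)}=O(2^{\eta N}),$$
which contradicts ETH. ∎

## Appendix E. Proofs of Theorem 11 and Proposition 12

**Proof of Theorem 11** Clearly $r\le\kappa$. To show that $w\le\kappa$, replace each bag $B_t$ of a thinned decomposition by $\mathrm{cl}(B_t)$, which has rank at most $|B_t|$. We show along a topological ordering that $T_v=\{t:v\in\mathrm{cl}(B_t)\}$ is a subtree. For stochastic $v$, this is condition 2 of Definition 10. For functional $v$,
$$T_v=\{t:v\in B_t\}\cup\bigcap_{u\in\mathrm{pa}(v)}T_u.$$
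The intersection is a subtree by induction, and every component of the first set meets it by condition 3. Hence the closures form a tree decomposition.

For the upper bound, suppose that $\mathrm{fa}(v)\subseteq\mathrm{cl}(C)$. We define a tree $\Delta(C,v)$ whose root has the bag $C\cup\mathrm{fa}(v)$ and has a subtree $\Delta(C,u)$ for each $u\in\mathrm{pa}(v)\setminus C$. Such a $u$ is functional and satisfies $\mathrm{fa}(u)\subseteq\mathrm{cl}(C)$, and the recursion ends because $G$ is acyclic.

Take the decomposition of Lemma 15. Give each node $t$ the bag $C_t$, and subdivide each edge $tt'$ by a node with the bag $C_t\cup C_{t'}$. For every $v$ with $\mathrm{fa}(v)\subseteq\mathrm{cl}(C_t)$, attach a copy of $\Delta(C_t,v)$ to $t$ and to each subdividing node adjacent to $t$. All bags have size at most $w+\max(w,r)$, and every family lies in a bag.

A stochastic vertex belongs to $\mathrm{cl}(C_t)$ only if it belongs to $C_t$. In that case it occurs throughout each tree $\Delta(C_t,\cdot)$ and at the node of attachment. This gives condition 2.

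For condition 3, let $v$ be functional. Suppose first that $v$ occurs in a tree $\Delta(C_t,\cdot)$ with $v\notin C_t$. Then the node where it occurs, or one of its children, contains $\mathrm{fa}(v)$. Every other occurrence of $v$ is connected, through bags containing $v$, to an original node $t$ with $v\in C_t$.

Walk from $t$ towards an original node $s$ with $\mathrm{fa}(v)\subseteq\mathrm{cl}(C_s)$. Every original node $t'$ on the way has $v\in\mathrm{cl}(C_{t'})$. If $v\in C_{t'}$ all the way, we reach the root of $\Delta(C_s,v)$. Otherwise, let $t'$ be the first node with $v\notin C_{t'}$. Then $\mathrm{fa}(v)\subseteq\mathrm{cl}(C_{t'})$, and the subdividing node before $t'$ contains $v$ and carries a copy of $\Delta(C_{t'},v)$. In both cases the component includes a bag that contains $\mathrm{fa}(v)$. ∎

**Proof of Proposition 12** Use the bags $B_t=\mathrm{cl}(C_t)$ of Lemma 15. Root the tree and assign vertices to nodes as in Appendix B. Since $C_t\subseteq B_t$, the list $L_t$ is indexed without repetition by the assignments $c$ of $C_t$.

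Let $I_{t,c}(v,a)$ indicate that the assignment indexed by $c$ gives $v$ the value $a$. For $v\in C_t$ this is a constant. For $v\in B_t\setminus C_t$ it is
$$I_{t,c}(v,a)=\sum_{x_{\mathrm{pa}(v)}}\theta_v(a\mid x_{\mathrm{pa}(v)})\prod_{u\in\mathrm{pa}(v)}I_{t,c}(u,x_u).$$
The term $F_t(c)$ of (2) indexed by $c$ is a product with one factor
$$\sum_{x_{\mathrm{fa}(v)}}\theta_v(x_v\mid x_{\mathrm{pa}(v)})\lambda_{v,x_v}\prod_{u\in\mathrm{fa}(v)}I_{t,c}(u,x_u)$$
for each $v$ assigned to $t$, and one factor
$$\sum_{c'}F_s(c')\prod_{v\in B_s\cap B_t}\sum_aI_{t,c}(v,a)I_{s,c'}(v,a)$$
for each child $s$. The output is $\sum_cF_t(c)$ at the root. This circuit does not depend on the tables, and its size is $O(n^2rd^{w+r}+n^2d^{2w+1})$. ∎

## Appendix F. Thinned Jointrees

We follow the formulation of Han et al. (2023). Each leaf of a jointree hosts one family. Every family has a host, and the family of a functional vertex may have several. The separator of an edge consists of the vertices that occur in hosted families on both sides. The cluster of a leaf is its family, and the cluster of an internal node is the union of its separators. A functional vertex $v$ may be removed from the separator of an edge in two cases:

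1. The edge lies on a path between two hosts of $\mathrm{fa}(v)$, and all separators on this path contain $v$.
2. At an internal endpoint of the edge, no other separator contains $v$.

The clusters of a thinned jointree form a thinned decomposition on the same tree. Only condition 3 needs checking. Consider the forest of nodes and edges whose clusters and separators contain $v$. Initially it is one tree, which contains a host of $\mathrm{fa}(v)$. Rule 1 splits a tree into two trees that both contain hosts, and rule 2 prunes a node that is not a host. Hence every tree of the forest retains a host. In particular, the lower bounds of Section 5 apply to thinned jointrees.

Conversely, take a thinned decomposition. For each $v$ and each component of the nodes containing $v$, attach a leaf hosting $\mathrm{fa}(v)$ to a node of the component that contains this family. The bag of the new leaf is $\mathrm{fa}(v)$. Then repeatedly delete leaves that host nothing. We obtain a jointree, in which a stochastic vertex occurs only in clusters whose bags contain it.

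For functional $v$, call an edge *good* if the bags at both ends contain $v$. Every leaf containing $v$ is joined to a host of $\mathrm{fa}(v)$ by a path of good edges. We alternate between exhausting rule 2 and applying rule 1 to an edge that is not good. Neither step removes $v$ from these paths.

When rule 2 is exhausted, every edge whose separator contains $v$ lies on a path of such edges between two leaves containing $v$. If the edge is not good, these leaves are joined to hosts on opposite sides of it, so rule 1 applies. Eventually $v$ remains only on good edges. Every cluster is then contained in its bag, and further thinning can only shrink it.
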